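# Understanding Backdoor Attacks on Kernel Smoothing through a Dimension-Free Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor attack adds triggered, relabeled examples to a training set so that the learned model obeys the trigger and otherwise behaves normally. Xian et al. (2023) proved that kernel smoothing admits such attacks on Gaussian data, for long triggers and in the limit of infinitely many samples. We give a sharp threshold that holds for every sample size, dimension, covariance, bandwidth and poisoning rate $\alpha$. One number, the *window distance* of the trigger, decides the outcome. Above $\sqrt{2\log(1/\alpha)}$, both performance gaps decay with optimal exponents. Below it, the poisoned examples have almost no effect. The transition has universal width, and we compute the window distance up to a universal additive constant. It tends to the Mahalanobis norm in the classical limit. When the effective rank of the data is much larger than the logarithm of the sample size, the trigger's direction ceases to matter. For nearly isotropic data in dimension $d$, the critical length is then of order $d^{1/4}$ up to logarithmic factors.

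## 1. Introduction

Models are often trained on data that their owners cannot fully inspect. An attacker can exploit this by adding a fixed pattern to some inputs and giving them a label of his choice (Gu et al., 2017). The trained model remains accurate on ordinary inputs but returns that label when the pattern appears.

Xian et al. (2023) explain such attacks by their adaptability hypothesis: new training data change little at points far from them. Their main theorem supports it for kernel smoothing on two Gaussian classes with covariance $\Sigma$. Let $\eta$ be the trigger, $M^2=\eta^\top\Sigma^{-1}\eta$, and let $\lambda_1$ be the largest eigenvalue of $\Sigma$. For long triggers, as the sample size tends to infinity, their proof bounds the clean performance gap by

$$O\big(e^{-\|\eta\|^2/(320\lambda_1)}+\alpha e^{-M^2/16}\big)$$

(their Theorem 3.1 and Eq. (11)). A similar bound is stated for triggered inputs. They conclude that "far" refers to the Mahalanobis distance, and that triggers should follow directions of low variance.

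This leaves open the true exponent, the length below which poisoning is useless, and the behavior at finite sample sizes. The last question is important because a window in high dimension must be very wide to contain any data.

### 1.1. Our contributions

**A finite-sample threshold with optimal exponents.** Theorem 3.1 bounds the two gaps by $\alpha^{\pm1/2}e^{-\Delta^2/8}$ times the Lipschitz constant of the loss, where $\Delta$ is the window distance. There is no estimation-error term and no condition on the trigger, bandwidth or dimension. A converse places the threshold at $\Delta=\sqrt{2\log(1/\alpha)}$. Proposition 3.3 shows that the exponents cannot be improved.

**A formula for the distance behind adaptability.** Theorem 4.1 determines $\Delta$, up to a universal additive constant, by one-dimensional maximization. The answer lies between two ridge-regularized Mahalanobis norms.

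**Implications for triggers and nearest neighbors.** With $n_1$ source examples, all directions outside the leading $O(\log n_1)$ eigenvectors are nearly equally good for the attacker. At high effective rank we find the critical length with its leading constant. We also locate the threshold for $k$-nearest neighbors, including at vanishing poisoning rates.

### 1.2. Related Work

**Theory of backdoor attacks.** The closest successor to Xian et al. (2023) is Wang et al. (2024), who treat general learners under a slightly different poisoning scheme. Their bound on the backdoor risk has two terms. One is the learner's estimation error divided by the poisoning rate. The other is a tail probability whose exponent, for Gaussian data, is at most $M^2/32$. Their necessary and sufficient trigger sizes differ by unspecified constant factors, and their Remark 3 leaves vanishing poisoning rates open, with nearest neighbors as the example. For kernel smoothing in the model of Xian et al., we remove the first term, reach the optimal exponent $M^2/8$ in the classical limit, and locate the threshold at every poisoning rate.

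Other analyses concern memorization capacity (Manoj & Blum, 2021), kernel ridge regression with clustered poisons (Granziol, 2026), and a quadratic neuron trained on the population (Seddik & Seddik, 2026). Flynn et al. (2026) study regularized linear models in proportional asymptotics. A regularized quadratic form of the trigger appears there too, as a result of the explicit penalty.

**Local methods in high dimension.** Dereich & Lifshits (2005) prove concentration for the log-mass of a randomly centered Gaussian ball. Our $\Psi_h(0)/2$ is the corresponding random-coding rate function (see Dembo & Kontoyiannis, 2002). We need the log-*ratio* of two such masses, which can fluctuate far less than either log-mass. Biroli & Mézard (2024) and Zavatone-Veth & Pehlevan (2024) analyze unpoisoned kernel estimators with exponentially many samples. The scales $d^{1/4}$ and $\sqrt{2\log(1/\alpha)}$ are familiar from distance-based clustering (Dasgupta & Schulman, 2000) and sparse mixtures (Donoho & Jin, 2004), respectively.

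**Techniques.** We use the dual form of Talagrand's (1996) transport inequality, whose use for exponential moments goes back to Bobkov & Götze (1999). We also use exponential tilting in the manner of Bahadur & Ranga Rao (1960).

## 2. Backgrounds and Formulations

**Notations.** Class $y\in\{0,1\}$ has input law $\mathbb P_y=N(\mu_y,\Sigma)$ and test probability $\pi_y$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$. Throughout, $X\sim\mathbb P_1$ is independent of the training data, and $\bar\Phi$ is the standard normal tail. The letters $c,C$ and the $O(\cdot)$ terms below denote universal constants.

**Threat Model.** We use the model of Xian et al. (2023), conditionally on the training labels. The clean sample consists of independent points: $X_1,\dots,X_{n_1}$ from $\mathbb P_1$ and $n_0$ points from $\mathbb P_0$. The attacker appends $(X_i+\eta,0)$ for $i\le m$, where $1\le m<n_1$ and $\eta\neq0$. Put

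$$\alpha=m/n_1,\qquad T=\sqrt{2\log(1/\alpha)}.$$

**Learner.** A *window* is a compact convex set $W=-W$ with nonempty interior. The prediction at $x$ is the average training label in $x+W$, with $0/0=0$. The box kernel of Xian et al. is the case $W=\{u:\|u\|\le h\}$. We write $f^{\rm cl}$ and $f^{\rm poi}$ for the predictors before and after poisoning.

**Backdoor Attack Goals.** The loss $\ell(\cdot,y)$ is $L$-Lipschitz on $[0,1]$, and $\ell(\cdot,0)$ is nondecreasing. Remark 3.4 removes the second condition. For a clean test pair $(X',Y')$, define

$$R^{\rm cl}=\mathbb E\big[\ell(f^{\rm poi}(X'),Y')-\ell(f^{\rm cl}(X'),Y')\big],\qquad R^{\rm bd}=\mathbb E\big[\ell(f^{\rm poi}(X+\eta),0)-\ell(0,0)\big].$$

The attacker wants both to be small. A trigger can make $R^{\rm bd}$ small without any poisoning, for instance by moving inputs into class 0. Our converse therefore concerns the *gain from poisoning*,

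$$G=\mathbb E\,|f^{\rm cl}(X+\eta)-f^{\rm poi}(X+\eta)|.$$

Poisoning changes $R^{\rm bd}$ by at most $LG$.

## 3. Theoretical Insights

Let $p(x)=\mathbb P_1(x+W)$. Given $X$, the window around $X+\eta$ contains on average $m\,p(X)$ poisoned points and $n_1p(X+\eta)$ class-1 points. To compare these counts, define

$$g=\log\frac{p(X)}{p(X+\eta)},\qquad \Delta=\Delta_W(\eta)=\sqrt{2\,\mathbb E g}.$$

We call $\Delta$ the *window distance*. Appendix A.1 shows that $0\le 2\,\mathbb Eg\le M^2$.

**Theorem 3.1 (Sharp threshold for kernel smoothing).** *The following hold for all $d,\Sigma,\mu_0,\mu_1,n_0,n_1,m,W$ and $\eta$.*

*(i) We have*
$$R^{\rm cl}\le L\min\{\alpha,\ \alpha^{1/2}e^{-\Delta^2/8}\},\qquad R^{\rm bd}\le L\alpha^{-1/2}e^{-\Delta^2/8}.$$

*(ii) If $\Delta\ge T$, then*
$$\max\{R^{\rm bd},\,R^{\rm cl}/\alpha\}\le L\exp\Big(-\frac{(\Delta^2-T^2)^2}{8\Delta^2}\Big)\le Le^{-(\Delta-T)^2/8}.$$

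*(iii) If $\Delta\le T$, then $G\le e^{-(T-\Delta)^2/2}$.*

Poisoning thus goes from ineffective to successful while $\Delta$ crosses an interval of constant length around $T$.

**Overview of Proof.** A leave-one-out argument bounds the three quantities by expectations of the form $\mathbb E\min\{1,\alpha^{\pm1}e^{\pm g}\}$. For an infinitesimal window, $g$ has law $N(M^2/2,M^2)$. For a wide window it is a nonlinear function of $X$. The main step shows that its lower tail still obeys the Gaussian Chernoff bound, with $\Delta$ in place of $M$.

**Lemma 3.2 (Concentration of the log-ratio).** *We have $\operatorname{Var}g\le\Delta^2$, and*

$$\mathbb Ee^{-\theta g}\le e^{-\theta(1-\theta)\Delta^2/2}\quad(0\le\theta\le1),\qquad \mathbb Ee^{\theta g}\le \exp\Big(\frac{\theta\Delta^2}{2(1-\theta)}\Big)\quad(0\le\theta<1).$$

The next result returns to the regime of Xian et al.

**Proposition 3.3 (Classical limit and optimality).** *For the ball of radius $h$,*

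$$M^2-h^2\|\Sigma^{-1}\eta\|^2\le\Delta^2\le M^2.$$

*Now fix $\eta$ and the clean distribution, with $\mu_0\ne\mu_1$ and $\eta^\top\Sigma^{-1}(\mu_1-\mu_0)=0$. Let $n=n_0+n_1\to\infty$, with $n_y/n\to\pi_y\in(0,1)$, $m/n_1\to\alpha\in(0,1)$, $h\to0$ and $nh^d\to\infty$. For the square loss,*

$$\lim R^{\rm bd}\ge c_0\,\bar\Phi\Big(\frac{M^2-T^2}{2M}\Big),\qquad \lim R^{\rm cl}\ge c_0\,\bar\Phi\Big(\frac{M^2+T^2}{2M}\Big),$$

*where $c_0>0$ depends only on the clean distribution.*

Since $\bar\Phi(x)\ge ce^{-x^2/2}/(1+x)$ for $x\ge0$, both exponents in Theorem 3.1(ii) are attained, including their dependence on $\alpha$.

**Remark 3.4 (Relaxing the assumptions).**

(a) If $\ell(\cdot,0)$ is not monotone, the bounds on $R^{\rm cl}$ increase by at most $L\sqrt{n_1/n_0}\,e^{-\Delta_W(\eta/2)^2/8}$.

(b) If empty windows receive another fixed value in $[0,1]$, only the bounds on $R^{\rm bd}$ change. They increase by at most $L\,\mathbb E(1-p(X))^m$.

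(c) Theorem 3.1 makes no use of the form of $\mathbb P_0$. Suppose also that $\Sigma^{-1/2}(X-\mu_1)$ has an even density $e^{-U}$ with $U\in C^2$ and $\kappa I\preceq\nabla^2U\preceq I$, where $\kappa>0$. Then the bounds on $R^{\rm cl}/L$, $R^{\rm bd}/L$ and $G$ hold after being raised to the power $\kappa$. The threshold stays at $\Delta=T$.

## 4. The Distance behind Adaptability

From now on the data are Gaussian and $W$ is the ball of radius $h$. For $s\ge0$, let

$$\Gamma_\eta(s)=\log\det(I+s\Sigma)+s\operatorname{tr}\big[\Sigma(I+s\Sigma)^{-1}\big]+s\,\eta^\top(I+s\Sigma)^{-1}\eta-sh^2.$$

This function is strictly concave and tends to $-\infty$, so it has a unique maximizer $s_\eta\ge0$. Define

$$\Psi_h(\eta)=\Gamma_\eta(s_\eta),\qquad D_h(\eta)=\sqrt{\Psi_h(\eta)-\Psi_h(0)}.$$

**Theorem 4.1 (Formula for the window distance).** *There is a universal constant $C_0$ such that, for all $d,\Sigma,h$ and $\eta\in\mathbb R^d$,*

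$$|\Delta_W(\eta)-D_h(\eta)|\le C_0.$$

*Moreover, for all $t\ge0$,*

$$\mathbb P\Big(\big|\sqrt{-2\log p(X+\eta)}-\sqrt{\Psi_h(\eta)}\big|>C_0+t\Big)\le2e^{-t^2/2}.\tag{1}$$

Evaluating each maximum at the other maximizer gives

$$\eta^\top(\Sigma+I/s_0)^{-1}\eta\ \le\ D_h(\eta)^2\ \le\ \eta^\top(\Sigma+I/s_\eta)^{-1}\eta,\tag{2}$$

where a term with $s=0$ is zero. The learner therefore measures distance as if the covariance had a ridge added to it.

By (1), a typical window has mass roughly $e^{-\Psi_h(0)/2}$. In particular, the extra term in Remark 3.4(b) vanishes when $\sqrt{2\log m}-\sqrt{\Psi_h(0)}\to\infty$.

## 5. Implications of the Threshold

**Length and direction of triggers.** For a unit vector $v$, define the *critical length* $\rho(v)>0$ by $D_h(\rho(v)v)=T$. Put $\Psi_*=\Psi_h(0)+T^2$ and $F=(\operatorname{tr}\Sigma^2)^{1/2}$. We call $F^2/\lambda_1^2$ the effective rank.

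Call $h$ *usable* if $X+W$ contains a class-1 training point with probability at least $1/2$. For any other bandwidth, the clean model already misclassifies most of class 1.

**Corollary 5.1 (Critical length).** *The length $\rho(v)$ exists, is unique, and has the following properties.*

*(a) Let $\eta=\|\eta\|v$ and $\delta>0$. If $\|\eta\|\ge(1+\delta)\rho(v)$, then $\max\{R^{\rm bd},R^{\rm cl}/\alpha\}\le Le^{-(\delta T-C_0)_+^2/8}$. If $\|\eta\|\le(1-\delta)\rho(v)$, then $G\le e^{-(\delta T-C_0)_+^2/2}$.*

*(b) If $v$ is orthogonal to the first $j-1$ eigenvectors of $\Sigma$, then every unit vector $v'$ satisfies*
$$\rho(v')^2\ge\big(1-\sqrt{\Psi_*/j}\big)\rho(v)^2.$$

*(c) If $h^2\le2\operatorname{tr}\Sigma$ and $\varepsilon=\lambda_1\sqrt{\Psi_*}/F\le1/2$, then for every $v$,*
$$\rho(v)^2=e^{O(\varepsilon)}\sqrt6\,F\Big(\sqrt{\Psi_h(0)+T^2}-\sqrt{\Psi_h(0)}\Big).$$

*(d) Every usable $h$ has $\Psi_*\le C\log n_1$. If also $F^2/\lambda_1^2\ge C'\log n_1$, for a sufficiently large universal $C'$, then for every $v$,*
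$$\rho(v)^2\ge cF\log(1/\alpha)/\sqrt{\log n_1}.$$

Parts (b) and (d) limit the advantage of low-variance directions found by Xian et al. (2023, Remark 3.3) and Wang et al. (2024, Theorem 3). Those results keep the dimension fixed. At a finite sample size, the attacker gains little by searching beyond the first $O(\log n_1)$ eigenvectors.

**Example 1 (One nearly degenerate direction).** Let $\Sigma=\operatorname{diag}(1,\dots,1,\lambda_d)$, $m=\lfloor n_1^\gamma\rfloor$ and $\Psi_h(0)=2\beta\log n_1$, with fixed $0<\beta<\gamma<1$. Suppose $1\ll\log n_1\ll d$. The Mahalanobis criterion $M=T$ suggests a squared length of about $2\lambda_d(1-\gamma)\log n_1$ along the last axis, which can be arbitrarily small. In fact, in every direction and uniformly in $\lambda_d\in(0,1]$,

$$\rho(v)^2\sim\sqrt{12\,d\log n_1}\,\big(\sqrt{1+\beta-\gamma}-\sqrt\beta\big).$$

Suppose further that $n_0=n_1$ and that class 0 is distant, in the sense that $\Psi_h(\eta+\mu_1-\mu_0)\ge3\log n_1$. Below the critical length, (1) shows that a triggered window contains class-1 points and no clean class-0 points, with probability tending to one. The mean poisoned prediction on triggered inputs then jumps from 1 to 0 at $\rho(v)$.

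**Nearest neighbors.** Let the learner instead average the labels of the $k$ nearest training points, where $1\le k\le m$. Put $a=\sqrt{2\log(m/k)}$ and $b=\sqrt{2\log(n_1/k)}$.

**Theorem 5.2 (Threshold for nearest neighbors).** *Let $t\ge0$.*

*(i) If some $h$ satisfies $\sqrt{\Psi_h(0)}\le a-t$ and $\sqrt{\Psi_h(\eta)}\ge b+t$, then $R^{\rm cl},R^{\rm bd}\le CLe^{-t^2/32}$.*

*(ii) If some $h$ satisfies $\sqrt{\Psi_h(0)}\ge a+t$ and $\sqrt{\Psi_h(\eta)}\le b-t$, then $G\le Ce^{-t^2/32}$.*

The two cases share a boundary. The sum $\sqrt{\Psi_h(0)}+\sqrt{\Psi_h(\eta)}$ decreases continuously from $\infty$ to $0$ as $h$ grows. Where it equals $a+b$, one of the cases holds with $t=|a-\sqrt{\Psi_h(0)}|$.

For example, fix $k$ and $\gamma\in(0,1)$, and let $m=\lfloor n_1^\gamma\rfloor\to\infty$. As shown in Appendix A.6, the boundary is

$$M^2\sim2(1-\gamma)\log n_1\quad\text{for fixed }\Sigma,$$

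$$\|\eta\|^2\sim(1-\sqrt\gamma)\,F\sqrt{12\log n_1}\quad\text{when }F^2/\lambda_1^2\gg\log n_1.$$

## 6. Conclusion

Backdoor poisoning of kernel smoothing has a sharp threshold at every sample size and dimension. The distance that governs it passes from the Mahalanobis norm to a function of the Euclidean length as the effective rank overtakes $\log n_1$. The results cover flat windows and nearest neighbors. Smooth kernels and neural networks are not covered, and we have not computed the constant $C_0$.

## References

Bahadur, R. R. and Ranga Rao, R. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

Biroli, G. and Mézard, M. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

Bobkov, S. G. and Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1999.

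Bobkov, S. G. and Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 2000.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Dasgupta, S. and Schulman, L. A two-round variant of EM for Gaussian mixtures. In *UAI*, 2000.

Dembo, A. and Kontoyiannis, I. Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory*, 48, 2002.

Dereich, S. and Lifshits, M. A. Probabilities of randomly centered small balls and quantization in Banach spaces. *Annals of Probability*, 33, 2005.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 2004.

Flynn, D., Yaron Goldhirsh, H., Keating, J. P., and Seroussi, I. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

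Granziol, D. Safety-efficacy trade off: Robustness against data-poisoning. arXiv:2602.00822, 2026.

Gu, T., Dolan-Gavitt, B., and Garg, S. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Manoj, N. and Blum, A. Excess capacity and backdoor poisoning. In *NeurIPS*, 2021.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Seddik, I. and Seddik, M. E. A. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

Wang, G., Xian, X., Srinivasa, J., Kundu, A., Bi, X., Hong, M., and Ding, J. Demystifying poisoning backdoor attacks from a statistical perspective. In *ICLR*, 2024. arXiv:2310.10780.

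Xian, X., Wang, G., Srinivasa, J., Kundu, A., Bi, X., Hong, M., and Ding, J. Understanding backdoor attacks through the adaptability hypothesis. In *ICML*, 2023.

Zavatone-Veth, J. A. and Pehlevan, C. Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769, 2024.

# Appendix

Section A proves the main results. Section B proves the three lemmas on which they rest.

## A. Missing Proofs

### A.1. Useful technical preliminary results

Let $Z\sim N(0,I_d)$. We use the following published facts.

- **(F1)** A convolution of log-concave functions is log-concave (Prékopa, 1973).
- **(F2)** If $0\preceq\nabla^2V\preceq I$, then for all $y,z$ (Nesterov, 2004, Theorem 2.1.5),
$$\tfrac12\|\nabla V(y)-\nabla V(z)\|^2\le V(y)-V(z)-\langle\nabla V(z),y-z\rangle\le\tfrac12\|y-z\|^2.$$
- **(F3)** If Lipschitz functions satisfy $\varphi(y)\le\psi(z)+\frac12\|y-z\|^2$ for all $y,z$, then $\mathbb Ee^{\varphi(Z)}\le e^{\mathbb E\psi(Z)}$ (Talagrand, 1996; Bobkov & Götze, 1999). If $Z$ instead has density $e^{-U}$ with $\nabla^2U\succeq\kappa I$, then $\mathbb Ee^{\kappa\varphi(Z)}\le e^{\kappa\mathbb E\psi(Z)}$ (Bobkov & Ledoux, 2000).
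- **(F4)** For Lipschitz $f$, $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$. For 1-Lipschitz $f$, $\mathbb P(|f(Z)-\mathbb Ef(Z)|>t)\le2e^{-t^2/2}$ (Boucheron et al., 2013).
- **(F5)** A polynomial $f$ of degree at most two satisfies $\mathbb Ef(Z)^4\le81(\mathbb Ef(Z)^2)^2$ (Janson, 1997, Chapter 5).

Write $X=\mu_1+\Sigma^{1/2}Z$, $\xi=\Sigma^{-1/2}\eta$ and $V(z)=-\log p(\mu_1+\Sigma^{1/2}z)$. Then $g=g(Z)$, where $g(z)=V(z+\xi)-V(z)$. The function $V$ is positive, smooth and even, and it is convex by (F1). Also

$$V(z)=\tfrac12\|z\|^2-\log\int_{\Sigma^{-1/2}W}e^{-\langle z,w\rangle-\|w\|^2/2}\,dw+\tfrac d2\log2\pi.$$

Hence $\nabla^2V(z)=I-K_z$, where $K_z$ is the covariance of a probability measure on $\Sigma^{-1/2}W$. So (F2) applies. Evenness gives $\mathbb E\nabla V(Z)=0$, and Taylor's formula gives

$$2\,\mathbb Eg=2\int_0^1(1-t)\,\mathbb E\big[\xi^\top(I-K_{Z+t\xi})\xi\big]\,dt\in[0,M^2].\tag{3}$$

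The function $\eta\mapsto\Delta_W(\eta)^2$ is even and convex, because $V$ is.

The first lemma replaces Lemma A.3 of Xian et al. (2023), which also uses a leave-one-out argument. It needs neither their condition $h<\|\eta\|/2$ nor their additive term $1/m$.

**Lemma A.1 (Counts).** *Let $a_i,b_i\in\{0,1\}$ be functions of the $i$th of finitely many independent observations. Let $A=\sum_{i\in I}a_i$ and $B=\sum_{i\in J}b_i$, where $J\ne\emptyset$ and $\mathbb Eb_i=q>0$ for all $i\in J$. Then $\mathbb E[A/(A+B)]\le\min\{1,\mathbb EA/\mathbb EB\}$.*

**Lemma A.2 (Quadratic forms).** *Let $Q=\frac12\sum_ja_j(\zeta_j-b_j)^2$, with independent standard normal $\zeta_j$, real $b_j$ and $0\le a_j\le1$. Put $\sigma^2=\operatorname{Var}Q=\sum_ja_j^2(\frac12+b_j^2)$. Then $\mathbb P(Q\le\mathbb EQ)\ge c$, and*

$$\sup_t\mathbb E\big[e^{Q-t}\mathbf 1\{Q\le t\}\big]\le\frac C{1+\sigma},\qquad \mathbb E\big[e^{Q-\mathbb EQ}\mathbf 1\{Q\le\mathbb EQ\}\big]\ge\frac c{1+\sigma}.$$

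### A.2. Proof of Theorem 3.1 and Remark 3.4

*Proof.* Fix a query $x$. Let $N_1,N_0,N_b$ count the class-1, clean class-0 and poisoned points in $x+W$. Then $\mathbb EN_1=n_1p(x)$ and $\mathbb EN_b=mp(x-\eta)$. Moreover,

$$f^{\rm poi}\le\frac{N_1}{N_1+N_b},\qquad 0\le f^{\rm cl}-f^{\rm poi}=\frac{f^{\rm cl}N_b}{N_1+N_0+N_b}\le\frac{N_b}{N_1+N_b}.\tag{4}$$

Since $f^{\rm poi}\le f^{\rm cl}$ and $\ell(\cdot,0)$ is nondecreasing, class-0 test points contribute at most zero to $R^{\rm cl}$.

Apply Lemma A.1 conditionally on $X$, at $x=X+\eta$ and at $x=X$. By evenness, $p(X-\eta)/p(X)=e^{-g(-Z)}$, which has the law of $e^{-g}$. We obtain

$$R^{\rm bd}\le L\,\mathbb E\min\{1,\alpha^{-1}e^{-g}\},\quad R^{\rm cl}\le L\,\mathbb E\min\{1,\alpha e^{-g}\},\quad G\le\mathbb E\min\{1,\alpha e^{g}\}.$$

Now use $\min\{1,x\}\le x^\theta$ and Lemma 3.2:

$$R^{\rm bd}\le L\alpha^{-\theta}e^{-\theta(1-\theta)\Delta^2/2},\quad R^{\rm cl}\le L\alpha^{\theta}e^{-\theta(1-\theta)\Delta^2/2},\quad G\le\alpha^\theta\exp\Big(\frac{\theta\Delta^2}{2(1-\theta)}\Big).$$

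Recall that $\alpha=e^{-T^2/2}$. For (i), take $\theta=1/2$, and also $\theta=1$ for $R^{\rm cl}$. For (ii), take $\theta=\frac12(1-T^2/\Delta^2)$ for $R^{\rm bd}$ and $\theta=\frac12(1+T^2/\Delta^2)$ for $R^{\rm cl}$. For (iii), take $\theta=1-\Delta/T$, or let $\theta\uparrow1$ if $\Delta=0$. This proves the theorem.

For Remark 3.4(a), note that

$$f^{\rm cl}-f^{\rm poi}\le\min\Big\{\frac{N_1}{N_1+N_0},\frac{N_b}{N_b+N_0}\Big\}.$$

Put $w=\mu_0-\mu_1$, so that a class-0 test point has the law of $X+w$. There the three counts have means $n_1p(X+w)$, $n_0p(X)$ and $mp(X+w-\eta)$. Lemmas A.1 and 3.2, with $\theta=1/2$, bound the expected difference by

$$\sqrt{n_1/n_0}\,\exp\big(-\max\{\Delta_W(w)^2,\Delta_W(w-\eta)^2\}/8\big).$$

By evenness and convexity, the maximum is at least $\Delta_W(\eta/2)^2$.

For (b), the second part of (4) is unchanged, and the first holds after adding $\mathbf 1\{N_b=0\}$.

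For (c), $V$ is still even and convex. Its Hessian is an average of $\nabla^2U$ minus a covariance of $\nabla U$, so it is at most $I$. The pointwise inequalities in Section B.1 remain valid. Apply the second form of (F3) to them, and use $\min\{1,x\}\le x^{\kappa\theta}$ above. □

### A.3. Proof of Proposition 3.3

*Proof.* On $\Sigma^{-1/2}W$ we have $|\langle w,\xi\rangle|\le h\|\Sigma^{-1}\eta\|$. Thus $\xi^\top K_z\xi\le h^2\|\Sigma^{-1}\eta\|^2$, and (3) gives the first claim.

Let $\phi_y$ be the density of $\mathbb P_y$. Put $w_y=\pi_y\phi_y$ and $w_b=\alpha\pi_1\phi_1(\cdot-\eta)$. At each $x$, the counts $N_1,N_0,N_b$, divided by $n\operatorname{vol}(W)$, converge in probability to $w_1,w_0,w_b$ by Chebyshev's inequality. Hence

$$f^{\rm cl}\to f_*=\frac{w_1}{w_1+w_0},\qquad f^{\rm poi}\to f_{**}=\frac{w_1}{w_1+w_0+w_b}.$$

Since $f_*$ is the clean regression function, bounded convergence gives $R^{\rm bd}\to\mathbb Ef_{**}(X+\eta)^2$ and $R^{\rm cl}\to\mathbb E(f_*-f_{**})(X')^2$.

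Let $E=\{w_1\ge w_0\}$. On $E\cap\{w_b\le w_1\}$ we have $f_{**}\ge1/3$. On $E\cap\{w_b\ge w_1\}$ we have $f_*-f_{**}\ge1/6$.

By the orthogonality assumption, $E$ has the same positive probability under the laws of $X$ and $X+\eta$. Under both, it is independent of $\log(w_b/w_1)$. This last variable is normal with variance $M^2$. Its mean is $(M^2-T^2)/2$ at $X+\eta$ and $-(M^2+T^2)/2$ at $X$. Both bounds follow with $c_0=\pi_1\mathbb P_1(E)/36$. □

### A.4. Proof of Theorem 4.1

*Proof.* Choose coordinates in which $\Sigma$ is diagonal. Put $u_j=u_j(s)=s\lambda_j/(1+s\lambda_j)$, so that $su_j'=u_j(1-u_j)$ and

$$\Gamma_\eta(s)=\sum_j\big[\log(1+s\lambda_j)+u_j(1+\xi_j^2)\big]-sh^2.$$

At $s=s_\eta$ we have $s\Gamma_\eta'(s)=0$. Therefore, at this value,

$$sh^2=\sum_j\big[u_j+u_j(1-u_j)(1+\xi_j^2)\big],\tag{5}$$

$$\Psi_h(\eta)=\sum_j\big[-\log(1-u_j)-u_j+u_j^2+u_j^2\xi_j^2\big]\ge\tfrac32\sum_ju_j^2+\sum_ju_j^2\xi_j^2.\tag{6}$$

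**Step 1: tilting.** We have $e^{-V(y)}=\mathbb P(\sum_j\lambda_j(Z'_j-y_j)^2\le h^2)$ for a standard normal vector $Z'$. For $s>0$, reweight the law of $Z'$ by $e^{-Q}$, where $Q=\frac s2\sum_j\lambda_j(Z_j'-y_j)^2$. The normalizing constant is $\exp(-\frac12\sum_j[\log(1+s\lambda_j)+u_jy_j^2])$. The coordinates become independent $N(u_jy_j,1-u_j)$, so $Q$ acquires the law of

$$Q_y=\tfrac12\sum_ju_j\big(\zeta_j-\sqrt{1-u_j}\,y_j\big)^2.$$

Its variance is

$$\sigma_s(y)^2=\tfrac12\sum_ju_j^2+\sum_ju_j^2(1-u_j)y_j^2.$$

Undoing the reweighting gives $V(y)=J_s(y)-\log P_s(y)$, where

$$J_s(y)=\tfrac12\sum_j\big[\log(1+s\lambda_j)+u_jy_j^2\big]-\tfrac12sh^2,\qquad P_s(y)=\mathbb E\big[e^{Q_y-sh^2/2}\mathbf 1\{Q_y\le sh^2/2\}\big].$$

For $s=0$ the identity holds with $J_0=\sigma_0=0$ and $P_0=e^{-V}$. Note that $\mathbb EJ_s(Z+\xi)=\Gamma_\eta(s)/2$.

By Lemma A.2, $P_s(y)\le\min\{1,C/(1+\sigma_s(y))\}$. Since $\sigma_s(y)\ge\sigma_s(0)$, for all $s$ and $y$ we have

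$$V(y)\ge J_s(y),\qquad V(y)\ge J_s(y)+\log(1+\sigma_s(0))-C.\tag{7}$$

**Step 2: a matching upper bound.** Let $s=s_\eta$. We claim that, with probability at least a universal $c_1>0$,

$$V(Z+\xi)\le J_s(Z+\xi)+\log(1+\sigma_s(\xi))+C.\tag{8}$$

Put $Y=(1+\sigma_s(\xi))P_s(Z+\xi)$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$. So it suffices to show $\mathbb EY\ge c$ and $\mathbb EY^2\le C$.

Suppose $s=0$. Then $Y\le1$. The condition $\Gamma_\eta'(0)\le0$ says that $h^2\ge2\operatorname{tr}\Sigma+\|\eta\|^2=\mathbb E\|X_1-X-\eta\|^2$. After rescaling, Lemma A.2 gives $\mathbb EY=\mathbb P(\|X_1-X-\eta\|^2\le h^2)\ge c$.

Suppose $s>0$. Under the joint law of $(\zeta,Z)$, the variables $\zeta_j-\sqrt{1-u_j}(Z_j+\xi_j)$ are independent $N(-\sqrt{1-u_j}\,\xi_j,\,2-u_j)$. Thus $Q_{Z+\xi}$ has the form in Lemma A.2, with $a_j=u_j(2-u_j)\le1$. Its mean is $sh^2/2$ by (5). Its variance is

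$$\tfrac12\sum_ju_j^2(2-u_j)^2+\sum_ju_j^2(2-u_j)(1-u_j)\xi_j^2\le4\sigma_s(\xi)^2.$$

The lower bound in Lemma A.2 now gives $\mathbb EY\ge c$.

The function $\sigma_s$ is convex and 1-Lipschitz. So $S=\sigma_s(Z+\xi)$ has $\mathbb ES\ge\sigma_s(\xi)$ and $\operatorname{Var}S\le1$. It follows that

$$Y\le C\,\frac{1+\mathbb ES}{1+S}\le C(1+|S-\mathbb ES|).$$

This bounds $\mathbb EY^2$ and proves (8).

**Step 3: comparing the two tilts.** Keep $s=s_\eta$ and write $D=D_h(\eta)$. We have $s\ge s_0$, because $\Gamma_\eta'\ge\Gamma_0'$. The variable $H=J_s(Z+\xi)-J_{s_0}(Z)$ has mean $D^2/2$. We claim that

$$\operatorname{Var}H=\tfrac12\sum_j\big(u_j(s)-u_j(s_0)\big)^2+\sum_ju_j(s)^2\xi_j^2\le D^2.\tag{9}$$

This is trivial if $s=0$. Otherwise $\Gamma_\eta'(s)=0$, so $D^2=\Gamma_\eta(s)-\Gamma_0(s_0)-(s-s_0)\Gamma_\eta'(s)$. With $t_j=(s-s_0)\lambda_j/(1+s\lambda_j)$, this reads

$$\begin{aligned}D^2={}&\sum_j\big[-\log(1-t_j)-t_j\big]+\sum_j\big[u_j(s)-u_j(s_0)-(s-s_0)u_j'(s)\big]\\&+\sum_j\xi_j^2\big[u_j(s)-(s-s_0)u_j'(s)\big].\end{aligned}$$

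The first bracket is at least $t_j^2/2$, and $t_j\ge u_j(s)-u_j(s_0)\ge0$. The second is nonnegative by concavity. The third is at least $u_j(s)-su_j'(s)=u_j(s)^2$. This proves (9).

Monotonicity of $u_j$, the Euclidean triangle inequality and (9) also give

$$\sigma_{s_0}(0)\le\sigma_s(0),\qquad\sigma_s(\xi)\le\sigma_{s_0}(0)+D.\tag{10}$$

**Step 4: the window distance.** Apply (8) to $V(Z+\xi)$, and (7) with $s_0$ to $V(Z)$. By (10), with probability at least $c_1$,

$$g-H\le\log(1+D)+C.$$

Next apply (7) with $s$ to $V(Z+\xi)$, and (8) with the zero trigger to $V(Z)$. With probability at least $c_1$,

$$g-H\ge-C.$$

The variable $g-H$ has mean $(\Delta^2-D^2)/2$. By Lemma 3.2 and (9), its standard deviation is at most $\Delta+D$. By Chebyshev's inequality, each of the two events contains an outcome at which $g-H$ is within $2(\Delta+D)/\sqrt{c_1}$ of its mean. Hence

$$|\Delta^2-D^2|\le C(1+\Delta+D).$$

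If $\Delta+D\ge1$, this gives $|\Delta-D|\le2C$. Otherwise $|\Delta-D|\le1$.

**Step 5: proof of (1).** By (F2), $0\le V(y-\nabla V(y))\le V(y)-\frac12\|\nabla V(y)\|^2$. So $\sqrt{2V}$ is 1-Lipschitz, and $B=\sqrt{2V(Z+\xi)}$ has variance at most 1.

Write $\Psi=\Psi_h(\eta)$. The first part of (7) gives $\mathbb EB^2\ge\Psi$, so $\mathbb EB\ge\sqrt\Psi-1$.

By (6), both $\operatorname{Var}J_s(Z+\xi)$ and $\sigma_s(\xi)^2$ are at most $\Psi$. Thus (8) and Chebyshev's inequality give $B^2\le\Psi+C\sqrt\Psi+C$ with probability at least $c_1/2$. Since $\operatorname{Var}B\le1$, it follows that $\mathbb EB\le\sqrt\Psi+C$. Now (F4) yields (1). □

### A.5. Proof of Corollary 5.1

*Proof.* Put $\psi(y)=\Psi_h(\sqrt y\,v)$ for $y\ge0$. It is a finite maximum of nondecreasing affine functions, some with positive slope. So it is continuous, convex, nondecreasing and unbounded. Since $T>0$, the length $\rho(v)$ exists and is unique.

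(a) By convexity, $D_h(rv)/r$ is nondecreasing in $r>0$. Hence $D_h(\eta)\ge(1+\delta)T$ in the first case, and $D_h(\eta)\le(1-\delta)T$ in the second. If $\delta T>C_0$, apply Theorems 4.1 and 3.1. Otherwise use $R^{\rm bd}\le L$, $R^{\rm cl}\le L\alpha$ and $G\le1$.

(b) We may assume $\tau=\sqrt{\Psi_*/j}<1$. Let $\eta'=\rho(v')v'$ and $s=s_{\eta'}$. By (6), $ju_j^2\le\Psi_*$, so $u_j\le\tau$. For $y=\rho(v')^2/(1-\tau)$,

$$y\,v^\top(I+s\Sigma)^{-1}v\ge y(1-u_j)\ge\|\eta'\|^2\ge\eta'^\top(I+s\Sigma)^{-1}\eta'.$$

Thus $\psi(y)\ge\Gamma_{\eta'}(s)=\Psi_*$, and $\rho(v)^2\le y$.

(c) Let $0<y\le\rho(v)^2$, $\eta=\sqrt y\,v$ and $s=s_\eta$. Since $h^2\le2\operatorname{tr}\Sigma$, we have $s>0$. From $u_j\ge u_1\lambda_j/\lambda_1$ and (6), we get $u_1\le\varepsilon$. Hence $(1-\varepsilon)s\lambda_j\le u_j\le s\lambda_j$. Dividing (5) by $s$ gives

$$h^2=\sum_j\lambda_j\big[(1-u_j)+(1-u_j)^2\big]+\sum_j(1-u_j)^2\eta_j^2\ge2\operatorname{tr}\Sigma-3sF^2+y/4.$$

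So $y\le12sF^2$, and $\sum_ju_j^2\xi_j^2\le u_1sy\le12\varepsilon s^2F^2$. The identity in (6) now yields $\psi(y)=\frac32s^2F^2e^{O(\varepsilon)}$.

The maximizer is unique, so the envelope theorem gives $\psi'(y)=s\,v^\top(I+s\Sigma)^{-1}v=se^{O(\varepsilon)}$. Therefore

$$(\sqrt\psi)'(y)=\frac{e^{O(\varepsilon)}}{\sqrt6\,F}.$$

Integrating over $(0,\rho(v)^2)$ proves (c). This argument applies to any number $T>0$.

(d) A window is occupied by a class-1 point with probability at most $\mathbb E\min\{1,n_1p(X)\}$. If $\sqrt{\Psi_h(0)}>\sqrt{2\log n_1}+C_0+6$, then (1) with $t=3$ bounds this by $3e^{-9/2}<1/2$. Since $T^2\le2\log n_1$ and $n_1\ge2$, every usable $h$ has $\Psi_*\le C\log n_1$.

For $h^2\le2\operatorname{tr}\Sigma$, apply (c) together with $\sqrt{\Psi_*}-\sqrt{\Psi_h(0)}\ge T^2/(2\sqrt{\Psi_*})$. For $h^2\ge2\operatorname{tr}\Sigma$, we have $\Psi_h(0)=0$, and $\Psi_h(\eta)$ is nonincreasing in $h$. So $\rho(v)$ is at least its value at $h^2=2\operatorname{tr}\Sigma$, where (c) applies with $\Psi_*=T^2$. □

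### A.6. Proof of Theorem 5.2

*Proof.* Distance ties have probability zero. By enlarging $C$, we may assume $t\ge\max\{4C_0,3\}$. Put $\omega=e^{t^2/8}\ge2$.

Note that $\Psi_h$ is even. By (1), outside an event of probability $6e^{-t^2/32}$, the variable $\sqrt{-2\log p(X+w)}$ is within $t/2$ of $\sqrt{\Psi_h(w)}$ for each $w\in\{0,\eta,-\eta\}$. Condition on such an $X$. Squaring gives

$$\text{(i)}\quad mp(X)\ge k\omega,\ \ n_1p(X\pm\eta)\le k/\omega;\qquad\text{(ii)}\quad mp(X)\le k/\omega,\ \ n_1p(X+\eta)\ge k\omega.$$

Consider the ball of radius $h$ around a query. Call a type of training point *common* if its binomial count there has mean at least $k\omega$, and *rare* if the mean is at most $k/\omega$. If some type is common, Chebyshev's inequality shows that the ball contains all $k$ nearest neighbors with probability at least $1-4/\omega$. A rare type then has expected share at most $5/\omega$ among them.

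The prediction $f^{\rm poi}$ is the share of class-1 points. Clean neighbors after poisoning were also neighbors before it, so $f^{\rm cl}-f^{\rm poi}$ lies between zero and the share of poisons. In particular, class-0 test points again contribute at most zero to $R^{\rm cl}$.

In case (i), poisons are common and class-1 points are rare at $X+\eta$, which bounds $R^{\rm bd}$. Since $m<n_1$, the roles are reversed at $X$, which bounds $R^{\rm cl}$. In case (ii), class-1 points are common and poisons are rare at $X+\eta$, which bounds $G$. □

To obtain the two boundaries stated after the theorem, let $t\to\infty$ with $t=o(\sqrt{\log n_1})$, and choose $h$ with $\sqrt{\Psi_h(0)}=a\mp t$. It remains to solve $\sqrt{\Psi_h(\eta)}=b\pm t$. For fixed $\Sigma$, the divergence of $\Psi_h(0)$ forces $s_0\to\infty$, so (2) gives $M^2\sim b^2-a^2$. For $F^2/\lambda_1^2\gg\log n_1$, the calculation in part (c) of Section A.5 gives $\|\eta\|^2\sim\sqrt6\,F(b-a)$.

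## B. Proofs of Lemmas

### B.1. Proof of Lemma 3.2

*Proof.* Fix $z$ and $y=z+r$. Write

$$a_0=\nabla V(z),\quad a_1=\nabla V(z+\xi),\quad b=\nabla V(y+\xi),\quad w=a_1-a_0=\nabla g(z).$$

Both $g$ and $\langle\nabla V,\xi\rangle$ are Lipschitz, and the latter has mean zero at $Z$. By (F2),

$$\tfrac12\|w\|^2\le g(z)-\langle a_0,\xi\rangle.\tag{11}$$

Taking expectations and using (F4) gives $\operatorname{Var}g\le\Delta^2$.

**Lower tail.** Use (F2) to bound $V(y+\xi)$ from below twice, with base points $z+\xi$ and $z$. From each bound subtract $V(y)\le V(z)+\langle a_0,r\rangle+\frac12\|r\|^2$. This gives

$$\begin{aligned}g(y)&\ge g(z)+\langle w,r\rangle-\tfrac12\|r\|^2+\tfrac12\|b-a_1\|^2,\\ g(y)&\ge\langle a_0,\xi\rangle-\tfrac12\|r\|^2+\tfrac12\|b-a_0\|^2.\end{aligned}$$

Average these with weights $1-\theta$ and $\theta$, and use

$$(1-\theta)\|b-a_1\|^2+\theta\|b-a_0\|^2\ge\theta(1-\theta)\|w\|^2.$$

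Multiplying by $\theta$ and adding $\frac12\|r\|^2$ completes a square:

$$\theta g(y)+\tfrac12\|r\|^2\ge\theta(1-\theta)g(z)+\theta^2\langle a_0,\xi\rangle+\tfrac{1-\theta}2\|r+\theta w\|^2.$$

Drop the last term. Then (F3) applies with $\varphi=-\theta g$ and $\psi=-\theta(1-\theta)g-\theta^2\langle\nabla V,\xi\rangle$. The mean of $\psi(Z)$ is $-\theta(1-\theta)\Delta^2/2$, as required.

**Upper tail.** Use the upper bound in (F2) for $V(y+\xi)$, with base point $z+\xi$, and convexity for $V(y)$. This gives $g(y)\le g(z)+\langle w,r\rangle+\frac12\|r\|^2$. Maximizing over $r$ and using (11),

$$\theta g(y)-\tfrac12\|r\|^2\le\theta g(z)+\frac{\theta^2\|w\|^2}{2(1-\theta)}\le\frac{\theta g(z)-\theta^2\langle a_0,\xi\rangle}{1-\theta}.$$

At $z=Z$, the right side has mean $\theta\Delta^2/(2(1-\theta))$. Apply (F3) again. □

### B.2. Proof of Lemma A.1

*Proof.* For each $i\in I$, choose $|J|-1$ indices in $J\setminus\{i\}$, and let $B_i$ be the sum of the corresponding $b_j$. Then $B_i$ is binomial and independent of $a_i$, and $a_i/(A+B)\le a_i/(1+B_i)$. Also

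$$\mathbb E\frac1{1+B_i}=\int_0^1(1-q+qt)^{|J|-1}\,dt\le\frac1{|J|q}.$$

Summing over $i$ gives the bound $\mathbb EA/\mathbb EB$. The bound 1 is trivial. □

### B.3. Proof of Lemma A.2

*Proof.* The case $\sigma=0$ is trivial. Put $\bar Q=Q-\mathbb EQ$. By (F5) and Hölder's inequality, $\mathbb E|\bar Q|\ge\sigma/9$, so the negative part of $\bar Q$ has mean at least $\sigma/18$. Cauchy–Schwarz then gives $\mathbb P(\bar Q\le0)\ge1/324$.

Let $\chi$ be the characteristic function of $\bar Q$. We have

$$\log\mathbb Ee^{itQ}=\sum_j\Big[-\tfrac12\log(1-ia_jt)+\frac{ia_jb_j^2t}{2(1-ia_jt)}\Big].$$

Its third derivative has modulus at most $\sum_ja_j^3(1+3b_j^2)\le3\sigma^2$. Its real part is

$$-\sum_j\Big[\tfrac14\log(1+a_j^2t^2)+\frac{a_j^2b_j^2t^2}{2(1+a_j^2t^2)}\Big],$$

which decreases in $|t|$. Since $a_j\le1$, these facts give

$$|\chi(t)|\le e^{-\sigma^2\min\{t^2,1\}/4},\qquad|\log\chi(t)+\sigma^2t^2/2|\le\sigma^2|t|^3/2.\tag{12}$$

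Let $\Lambda(x)=(1-|x|)_+$. Its Fourier transform $\hat\Lambda(t)=(2\sin(t/2)/t)^2$ is integrable and at most 1. Fourier inversion gives

$$\mathbb E\Lambda(\bar Q-x)=\frac1{2\pi}\int\hat\Lambda(t)\chi(t)e^{-itx}\,dt.\tag{13}$$

By (12), this is at most $C/\sigma+Ce^{-\sigma^2/4}$. Since $\Lambda\ge1/2$ on $[-1/2,1/2]$, every unit interval has probability at most $C/(1+\sigma)$ under the law of $Q$. Summing over $[t-j-1,t-j]$ with weights $e^{-j}$, $j\ge0$, proves the upper bound.

For the lower bound, take $x=-1$ in (13) and multiply by $\sigma$. Consider any sequence of such forms with $\sigma\to\infty$. The region $|t|>1$ contributes $O(\sigma e^{-\sigma^2/4})$. On $|t|\le1$, substitute $t=\tau/\sigma$. By (12) and dominated convergence,

$$\sigma\,\mathbb E\Lambda(\bar Q+1)\to(2\pi)^{-1/2}.$$

Since $e^y\mathbf 1\{y\le0\}\ge e^{-2}\Lambda(y+1)$, the lower bound holds whenever $\sigma$ exceeds some universal $\sigma_*$.

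For $\sigma\le\sigma_*$, Chebyshev's inequality gives

$$\mathbb P(-36\sigma_*\le\bar Q\le0)\ge\frac1{324}-\frac1{1296}.$$

The required expectation is then bounded below by a universal positive constant. □
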